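\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ab}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\wb}{\mathbf w}
\newcommand{\xb}{\mathbf x}
\newcommand{\Wb}{\mathbf W}
\newcommand{\Ib}{\mathbf I}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bnu}{\bm\nu}
\newcommand{\bxi}{\bm\xi}
\newcommand{\oy}{\overline y}
\newcommand{\ow}{\overline{\mathbf w}}
\newcommand{\oA}{\overline A}
\newcommand{\uA}{\underline A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\RR}{\mathbb R}
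\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{A Short Proof of Benign Overfitting in Two-Layer ReLU\\ Convolutional Networks for XOR Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-parameterized neural networks can fit noisy labels and still predict well. Meng, Zou and Cao determined when this happens for a two-layer ReLU convolutional network trained by gradient descent on XOR-type data: the test error is close to the Bayes error above a threshold on the sample size and signal strength, and a constant away from it below the threshold. We give a short, self-contained proof of their theorem. It consists of one induction on the loss derivatives, a two-dimensional recursion for the signal, and a reduction of the test error to scalar Gaussian estimates. The proof covers all sufficiently late iterations, gives absolute constants, and needs weaker conditions on the dimension and the learning rate. Two more lemmas give their second theorem, which concerns highly correlated features.
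\end{abstract}

\section{Introduction}

A model that fits every label of a noisy training set may nevertheless be almost optimal on new data. This behavior, called benign overfitting, was established for linear regression by \citet{bartlett} and for linear classification by \citet{chatterji}. For two-layer networks, \citet{frei} treated smoothed leaky ReLU activations. \citet{cao} and \citet{kou} then located the boundary between benign and harmful overfitting in convolutional neural networks (CNNs), with polynomial ReLU and ReLU activations respectively. A linear rule is already optimal in these problems. \citet{meng} went beyond this setting. For XOR-type data, on which linear rules do no better than guessing, they showed that the boundary is $n\|\bmu\|_2^4=\Theta(\sigma_p^4d)$. Here $n$ is the sample size, $\|\bmu\|_2$ the signal strength, $\sigma_p$ the noise level and $d$ the dimension.

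Their proof, the only one we know of, is long. It expands each filter in the training noise vectors, controls the coefficients by two nested inductions up to a time horizon, and compares them with solutions of differential equations. The lower bound on the test error requires the construction of a shift of the test noise. For highly correlated features, much of the analysis is repeated with four more comparison lemmas.

This paper proves the same results by a shorter route. The simplifications are the following.
\begin{enumerate}[leftmargin=*]
\item We control training by one induction with one hypothesis: every loss derivative is within fixed factors of an explicit function of time. The main theorem needs neither a time horizon nor a comparison with differential equations.
\item We show that signal learning tolerates unequal loss derivatives, because a linear combination of the two signal coordinates cancels their interaction. This gives constants that are uniform over $0\le\cos\theta\le1/2$, where $\theta$ is the angle between the signals.
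\item We deduce the upper and lower test error bounds of both theorems of \citet{meng} from one elementary lemma about arbitrary weights.
\end{enumerate}

Section~\ref{sec:setup} describes the model, Section~\ref{sec:results} states the theorems, Section~\ref{sec:overview} states the four lemmas behind them, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:conc}--\ref{app:main} contain the whole proof of the main theorem. Appendices~\ref{app:small} and~\ref{app:second} treat highly correlated features.

\subsection{Additional Related Works}

\noindent\textbf{Balance of loss derivatives.} The idea of showing that all samples have comparable loss derivatives is due to \citet{chatterji}, and was carried over to networks by \citet{frei} and \citet{kou}; see also \citet{xugu} for non-smooth activations. \citet{kou} observed that a filter activated by a noise patch of its own class stays activated. For fully connected networks on nearly orthogonal data, \citet{kouimplicit} bounded one-step margin increments and obtained balance at all times, up to unspecified constants. Lemma~\ref{lem:loss} is an argument of this family. The function $M+e^M$ that we use in it comes from the differential equation solved by \citet{meng}.

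\smallskip
\noindent\textbf{Lower bounds on the test error.} \citet{kou} and \citet{meng} evaluate the network at four reflected and shifted copies of the test noise, and then apply a total variation bound. We keep the reflection and drop the shift, which leaves the linear part of the network. \citet{karhadkar} use a reduction of this kind for fully connected leaky ReLU networks trained with the hinge loss.

\smallskip
\noindent\textbf{XOR data and patch data.} \citet{xuxor} proved benign overfitting for fully connected ReLU networks on XOR cluster data. \citet{xiang} analyzed filter alignment under gradient flow on patch data whose signals lie in two nearly opposite cones. Neither result covers the model considered here.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\one(\cdot)$ for an indicator, and $\sgn(0)=0$. The symbol $O(x)$ denotes a quantity whose absolute value is at most an absolute constant times $x$; the symbols $\Omega$ and $\Theta$ are used similarly, and a tilde hides logarithms. Two absolute constants have names: a small $\kappa_0>0$, chosen first, and a large $C$, chosen in terms of $\kappa_0$. The constants hidden in $O(\cdot)$ depend on neither. Throughout, $\delta\in(0,1/2)$.

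\section{XOR-Type Data and the Two-Layer CNN}\label{sec:setup}

The data, the network and the algorithm are those of \citet{meng}. Fix nonzero orthogonal vectors $\ab,\bb\in\RR^d$, and put $\ub=\ab+\bb$, $\vb=\ab-\bb$ and $\cV=\{\pm\ub,\pm\vb\}$. The clean labels of these four signals are $\oy(\pm\ub)=1$ and $\oy(\pm\vb)=-1$. Let $\Pi$ be the orthogonal projection onto $\{\ab,\bb\}^\perp$.

\begin{definition}\label{def:data}
To generate a sample $(\xb,y)$, draw independently a uniform signal $\bmu\in\cV$ and a noise vector $\bxi\sim N(\mathbf0,\sigma_p^2\Pi)$. The input $\xb\in\RR^{2d}$ consists of the two patches $\bmu$ and $\bxi$ in random order. Independently, the label $y$ equals $\oy(\bmu)$ with probability $1-p$ and $-\oy(\bmu)$ with probability $p$.
\end{definition}

All four signals have the same norm $\|\bmu\|_2$. Let $\theta$ be the angle between $\ub$ and $\vb$. After exchanging $\ab$ and $\bb$ if necessary, $0\le\cos\theta<1$.

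The network has filters $\wb_{j,r}\in\RR^d$, indexed by a class $j\in\{\pm1\}$ and by $r\in[m]$. With $\sigma(z)=\max\{z,0\}$, its output is
\begin{equation*}
f(\Wb,\xb)=\psi(\bmu)+\psi(\bxi),\qquad\text{where}\quad
\psi(\mathbf z)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,\sigma(\la\wb_{j,r},\mathbf z\ra).
\end{equation*}
We are given $n$ independent samples $(\xb_i,y_i)$, with patches $\bmu_i,\bxi_i$ and clean labels $\oy_i=\oy(\bmu_i)$. The training loss and the test error are
\[
L(\Wb)=\frac1n\sum_{i=1}^n\ell\big(y_if(\Wb,\xb_i)\big),\qquad R(\Wb)=\PP_{(\xb,y)}\big(yf(\Wb,\xb)<0\big),
\]
where $\ell(z)=\log(1+e^{-z})$. The entries of $\Wb^{(0)}$ are independent $N(0,\sigma_0^2)$ variables with $\sigma_0>0$. The iterates are $\Wb^{(t+1)}=\Wb^{(t)}-\eta\nabla L(\Wb^{(t)})$, with the convention $\sigma'(z)=\one(z>0)$.

\section{Main Results}\label{sec:results}

We state the two theorems of \citet{meng} with their logarithmic factors written out.

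\subsection{The Classic Regime}

\begin{condition}\label{cond:main}
The parameters satisfy:
\begin{enumerate}[nosep,leftmargin=*]
\item $d\ge C\max\{n^2\log(n/\delta),\ n\|\bmu\|_2^2/\sigma_p^2\}$.
\item $m\ge C\log(n/\delta)$ and $n\ge C\log(m/\delta)$.
\item $\sigma_0\le C^{-1}\min\big\{\sqrt n/(\sigma_pd),\ n\|\bmu\|_2/(\sigma_p^2d\sqrt{\log(m/\delta)})\big\}$.
\item $p\le1/C$.
\item $\eta\le nm/(C\sigma_p^2d)$.
\item $\cos\theta\le1/2$.
\end{enumerate}
\end{condition}

Each item follows from the corresponding item in the condition of \citet{meng}, with the hidden constants and logarithms fixed as shown. Two of their requirements are absent: the bound $\eta=\widetilde O(n^2\sqrt m/(\sigma_p^2d^{3/2}))$, and a factor $\polylog(1/\varepsilon)$ in the dimension, where $\varepsilon$ is the target training loss.

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,C_2,C_3>0$ with the following property. Under Condition~\ref{cond:main}, with probability at least $1-\delta$, every iterate with $t\ge nm/(\eta\sigma_p^2d)$ satisfies:
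\begin{enumerate}[nosep,leftmargin=*]
\item $L(\Wb^{(t)})\le 5nm/(\eta\sigma_p^2d\,t)$.
\item If $n\|\bmu\|_2^4\ge C_1\sigma_p^4d$, then $R(\Wb^{(t)})\le p+\exp\big(-C_2n\|\bmu\|_2^4/(\sigma_p^4d)\big)$.
\item If $n\|\bmu\|_2^4\le C_3\sigma_p^4d$, then $R(\Wb^{(t)})\ge p+1/5$.
\end{enumerate}
\end{theorem}

For $\varepsilon\in(0,1]$ and any $t\ge5nm/(\eta\varepsilon\sigma_p^2d)$, the training loss is at most $\varepsilon$ and both test error statements apply. This is the main theorem of \citet{meng}. Here there is no upper limit on $t$, and the constants do not deteriorate as $\cos\theta$ approaches $1/2$.

\subsection{The Highly Correlated Regime}

The second theorem allows $\cos\theta$ to approach $1$, at the price of a larger initialization.

\begin{condition}\label{cond:small}
Fix an integer horizon $T^*\ge1$ and put $\iota=\log(mnT^*/\delta)$. The initialization scale is $\sigma_0=Qnm/(\sigma_pd)$ with $Q\ge C\iota^{3/2}$, and:
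\begin{enumerate}[nosep,leftmargin=*]
\item $d\ge n^2\|\bmu\|_2^2/\sigma_p^2$.
\item $m\ge C\log(n/\delta)$.
\item $\|\bmu\|_2(1-\cos\theta)\ge CQ\sqrt\iota\,m\sigma_p$.
\item $p\le1/C$.
\item $\eta\le(1-\cos\theta)\,nm/(C\sigma_p^2d)$.
\item $1-\cos\theta\ge C\sqrt{\iota/n}$.
\end{enumerate}
\end{condition}

\citet{meng} take $\delta=1/\polylog(d)$ and $Q=\polylog(d)$, and their proof absorbs $\log T^*$ into these logarithmic factors. With the same convention, their assumptions imply Condition~\ref{cond:small}. In item~1 they assume the stronger bound $d=\widetilde\Omega(n^3m^3\|\bmu\|_2^2/\sigma_p^2)$. Item~5 follows from their bound $\eta=\widetilde O(n^2m/(\sigma_p^2d^{3/2}))$, because items~1 and~3 give
\begin{equation}\label{eq:dlarge}
Qnm\sqrt{\iota/d}\le(1-\cos\theta)/C.
\end{equation}

\begin{theorem}\label{thm:small}
There are absolute constants $C_1,C_2,C_3>0$ with the following property. Under Condition~\ref{cond:small}, with probability at least $1-2\delta$, every iterate with $nm/(\eta\sigma_p^2d)\le t\le T^*$ satisfies:
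\begin{enumerate}[nosep,leftmargin=*]
\item $L(\Wb^{(t)})\le 5nm/(\eta\sigma_p^2d\,t)$.
\item If $\|\bmu\|_2^4(1-\cos\theta)^2\ge C_1Q^2m^2\sigma_p^4d$, then
\[
R(\Wb^{(t)})\le p+\exp\big(-C_2n^2\|\bmu\|_2^4(1-\cos\theta)^2/(\sigma_p^6d^3\sigma_0^2)\big).
\]
\item If $\|\bmu\|_2^4\le C_3(Q/\iota)^2m\sigma_p^4d$, then $R(\Wb^{(t)})\ge p+1/5$.
\end{enumerate}
\end{theorem}

The exponent in part~2 equals $-C_2\|\bmu\|_2^4(1-\cos\theta)^2/(Q^2m^2\sigma_p^4d)$. The error is therefore $p+o(1)$ when the hypothesis holds with one more logarithmic factor, as in the original statement.

\section{Overview of the Proof}\label{sec:overview}

Both theorems follow from the four lemmas of this section. Define
\[
h=\frac{\eta\sigma_p^2d}{nm},\qquad \gamma=\frac{n\|\bmu\|_2^2}{\sigma_p^2d},\qquad \tau=1-\cos\theta,\qquad\kappa=\kappa_0\tau,\qquad
\lambda_t=\frac1{2+ht},\qquad\Lambda_t=h\sum_{s<t}\lambda_s .
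\]
Thus $h$ is the step size along a noise vector, $\gamma$ is the relative speed along a signal, and $\kappa$ is the error we tolerate. Sums over time start at $s=0$. Since $h\le1$, we have $\log(1+ht/2)\le\Lambda_t\le\log(1+t)$. In particular, $\Lambda_t\ge0.4$ when $ht\ge1$.

We write $\psi_t$ for the function $\psi$ at time $t$, and put
\[
g_i^{(t)}=\frac1{1+\exp(y_if(\Wb^{(t)},\xb_i))},\qquad z_{j,r,i}^{(t)}=\la\wb_{j,r}^{(t)},\bxi_i\ra,\qquad
\alpha_i^{(t)}=\frac1m\sum_{r=1}^m\sigma'(z_{y_i,r,i}^{(t)}).
\]
So $-g_i^{(t)}$ is the loss derivative of sample $i$, and $\alpha_i^{(t)}$ is the fraction of the filters of class $y_i$ that $\bxi_i$ activates. A gradient step reads
\begin{equation}\label{eq:update}
\wb_{j,r}^{(t+1)}=\wb_{j,r}^{(t)}+\frac h{\sigma_p^2d}\sum_{k=1}^njy_kg_k^{(t)}\Big[\sigma'(\la\wb_{j,r}^{(t)},\bmu_k\ra)\bmu_k+\sigma'(z_{j,r,k}^{(t)})\bxi_k\Big].
\end{equation}
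Lemmas~\ref{lem:loss}--\ref{lem:noise} hold under either condition. They are deterministic statements on an event $\cE$, defined in Appendix~\ref{app:conc}, that concerns only the data and the initialization.

\smallskip
\noindent\textbf{Loss derivatives.} Up to small errors, a step increases the margin $M$ of sample $i$ by $h\alpha_i^{(t)}/(1+e^M)$. It therefore increases $M+e^M$ by $h\alpha_i^{(t)}$, and these increments can simply be added. For $x\in\RR$, define
\[
q(x)=1+e^M,\qquad\text{where $M$ solves }M+e^M=1+x.
\]

\begin{lemma}\label{lem:loss}
On $\cE$, for all $t\ge0$, all $i,j,r$ and all $\bnu\in\cV$:
\begin{enumerate}[label=\textup{(\alph*)},nosep,leftmargin=*]
\item $1/g_i^{(t)}=q\big(h\sum_{s<t}\alpha_i^{(s)}\big)+O(\kappa/\lambda_t)$.
\item $0.99\lambda_t\le g_i^{(t)}\le\min\{2.33\lambda_t,\,0.51\}$.
\item $\big|z_{j,r,i}^{(t+1)}-z_{j,r,i}^{(t)}-jy_ihg_i^{(t)}\sigma'(z_{j,r,i}^{(t)})\big|\le3\kappa hg_i^{(t)}$ and $\big|\la\wb_{j,r}^{(t+1)}-\wb_{j,r}^{(t)},\bnu\ra\big|\le3\gamma hg_i^{(t)}$.
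\end{enumerate}
Moreover, $z_{y_i,r,i}^{(t)}$ stays positive once it is positive, and $\alpha_i^{(t)}\ge0.49$.
\end{lemma}

\noindent\textbf{Signal learning.} The signal part of \eqref{eq:update} involves the loss derivatives only through the four sums
\[
A_{\bnu}^{(t)}=\frac4n\sum_{i:\,\bmu_i=\bnu}\oy_iy_ig_i^{(t)},\qquad\bnu\in\cV.
\]
Let $\uA_t$ and $\oA_t$ be the smallest and the largest of them. We call time $t$ \emph{balanced} if
\begin{equation*}
\oA_t\cos\theta\le\begin{cases}\uA_t&\text{when }ht<1,\\(1+0.4\tau)\uA_t&\text{when }ht\ge1.\end{cases}
\end{equation*}
The second case lets a filter pick up some of the signal of the opposite class. The next lemma shows that this does no harm.

\begin{lemma}\label{lem:signal}
On $\cE$, suppose that $hT\ge1$ and that all times $t<T$ are balanced. Then for every $\bnu\in\cV$,
\[
\tau\gamma\Lambda_T/60\le\oy(\bnu)\psi_T(\bnu)\le O(\gamma\Lambda_T).
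\]
If $\cos\theta\le1/2$, then every time is balanced on $\cE$.
\end{lemma}

\noindent\textbf{Noise memorization.} We need an upper bound on the noise component of each filter. We need a lower bound only for the signed average $\ow=\frac1m\sum_{j,r}j\wb_{j,r}$.

\begin{lemma}\label{lem:noise}
On $\cE$, if $ht\ge1$, then for all $j,r$,
\[
\sigma_p\|\Pi(\wb_{j,r}^{(t)}-\wb_{j,r}^{(0)})\|_2\le4\Lambda_t\sqrt{n/d}\qquad\text{and}\qquad\sigma_p\|\Pi\ow^{(t)}\|_2\ge0.3\Lambda_t\sqrt{n/d}.
\]
\end{lemma}

\noindent\textbf{Test error.} The vector $\ow$ enters because $\sigma(z)-\sigma(-z)=z$, so that
\begin{equation}\label{eq:odd}
\psi(\bxi)-\psi(-\bxi)=\la\ow,\bxi\ra.
\end{equation}
The right side is a scalar Gaussian. Whenever it is large, so is one of $|\psi(\bxi)|$ and $|\psi(-\bxi)|$.

\begin{lemma}\label{lem:test}
Let $\Wb$ be any weights. Suppose that positive numbers $\Gamma_\pm$ and $D_\pm$ satisfy
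\[
\Gamma_-\le\oy(\bnu)\psi(\bnu)\le\Gamma_+\ \ (\bnu\in\cV),\qquad\sigma_p\max_{j,r}\|\Pi\wb_{j,r}\|_2\le D_+,\qquad\sigma_p\|\Pi\ow\|_2\ge D_-.
\]
Then
\[
\frac{1-p}4\Big(1-\frac{2\Gamma_+}{D_-}\Big)\le R(\Wb)\le p+\sqrt2\exp\Big(-\frac{\Gamma_-^2}{4D_+^2}\Big).
\]
In particular, $R(\Wb)\ge p+1/5$ if $p\le1/50$ and $\Gamma_+/D_-\le1/50$.
\end{lemma}

In the classic regime, $\Gamma_\pm$ are of order $\gamma\Lambda_t$ and $D_\pm$ are of order $\Lambda_t\sqrt{n/d}$. Time cancels from the ratio, whose square is $n\|\bmu\|_2^4/(\sigma_p^4d)$. This gives Theorem~\ref{thm:main}. For Theorem~\ref{thm:small}, the only additional work on the dynamics is to check balance.

\begin{remark}
We depart on purpose from two steps in the October 2023 version of \citet{meng}. First, it bounds ratios of loss derivatives by $2+o(1)$ using $\ell'(x)/\ell'(x')\le e^{x'-x}$ for $x>x'$, whereas the logistic loss satisfies the reverse inequality. We do not claim the constant $2$; Lemma~\ref{lem:signal} makes it unnecessary. Second, its lower bound on $\min_r|z_{j,r,i}^{(0)}|$ is proved for a fixed sample and then used for all samples at once. Appendix~\ref{app:small} allows a small set of exceptional samples instead.
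\end{remark}

\section{Conclusions}\label{sec:conclusion}

The threshold for benign overfitting on XOR-type data follows from one estimate on the loss derivatives, a planar recursion and the identity \eqref{eq:odd}. The same lemmas handle highly correlated features. We do not settle the question, raised by \citet{meng}, of a single threshold for all angles. With small initialization and $\cos\theta$ near $1$, the step missing from our argument is a proof that all times are balanced.

\appendix

\section{Concentration}\label{app:conc}

We use three standard inequalities \citep[Chapter~2]{vershynin}.
\begin{itemize}[nosep,leftmargin=*]
\item Gaussian tail: $\PP(|Z|\ge x)\le2e^{-x^2/2}$ for $Z\sim N(0,1)$.
\item Hoeffding: the average of $N$ independent variables in $[-1,1]$ is within $x$ of its mean with probability at least $1-2e^{-Nx^2/2}$.
\item Bernstein: if $\mathbf z,\mathbf z'\sim N(\mathbf0,\Ib_k)$ are independent and $0<x\le k$, then $\|\mathbf z\|_2^2-k$ and $\la\mathbf z,\mathbf z'\ra$ are both $O(\sqrt{kx})$ with probability at least $1-4e^{-x}$.
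\end{itemize}
Write $K_{ik}=\la\bxi_i,\bxi_k\ra/(\sigma_p^2d)$.

\begin{lemma}\label{lem:conc}
Under Condition~\ref{cond:main} or Condition~\ref{cond:small}, we have $h,\gamma\le\kappa$. Moreover, the event $\cE$ that the following hold for all $i,k,j,r$ and $\bnu\in\cV$ has probability at least $1-\delta$.
\begin{enumerate}[label=\textup{(E\arabic*)},nosep,leftmargin=*]
\item $K_{ik}=\one(i=k)+O(\sqrt{\log(n/\delta)/d})$, and $\sum_k|K_{ik}-\one(i=k)|\le\kappa$.
\item $\|\wb_{j,r}^{(0)}\|_2\le2\sigma_0\sqrt d$, $\ |z_{j,r,i}^{(0)}|\le\kappa$, and $|\la\wb_{j,r}^{(0)},\bnu\ra|\le\kappa\gamma$.
\item Each $\bxi_i$ and each $\bnu$ has positive inner product with at least $0.49m$ initial filters of each class.
\item Each $\bnu$ occurs in between $(1-\kappa_0)n/4$ and $(1+\kappa_0)n/4$ samples, and at most $\kappa_0n$ labels are flipped.
\end{enumerate}
\end{lemma}

\begin{proof}
Both conditions give $m\ge C\log(n/\delta)$ and $\sqrt d\ge n\ge C\log(m/\delta)$. We apply the three inequalities with union bounds. Hoeffding's inequality gives (E3) and (E4). Bernstein's inequality gives the first claims of (E1) and (E2). The Gaussian tail then gives $z_{j,r,i}^{(0)}=O(\sigma_0\sigma_p\sqrt{d\log(mn/\delta)})$ and $\la\wb_{j,r}^{(0)},\bnu\ra=O(\sigma_0\|\bmu\|_2\sqrt{\log(m/\delta)})$. It remains to check that the five numbers
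\[
n\sqrt{\log(n/\delta)/d},\qquad\sigma_0\sigma_p\sqrt{d\log(mn/\delta)},\qquad\sigma_0\|\bmu\|_2\sqrt{\log(m/\delta)}/\gamma,\qquad h,\qquad\gamma
\]
are $O(\tau/\sqrt C)$. Under Condition~\ref{cond:main} this follows from items 1, 3 and 5, since $\tau\ge1/2$ and $\log(mn/\delta)\le2n$. Under Condition~\ref{cond:small}, \eqref{eq:dlarge} bounds the first two numbers, item~3 the third and item~5 the fourth. For the fifth, use $\gamma\le1/n$ and item~6.
\end{proof}

By (E1), the symmetric matrix $(K_{ik})$ has absolute row sums at most $2$, and hence operator norm at most $2$. So on $\cE$,
\begin{equation}\label{eq:gram}
\Big\|\sum_kc_k\bxi_k\Big\|_2\le\sigma_p\sqrt{2nd}\,\max_k|c_k|\qquad\text{for all }c_1,\dots,c_n\in\RR.
\end{equation}

\section{Analysis of the Loss Derivatives}\label{app:loss}

We have $q(0)=2$ and $q'=e^M/(1+e^M)\in(0,1)$. The inequality $M\le1+e^{M-2}$ gives $x\le(1+e^{-2})e^M$, so $q(x)\ge1+0.88x$ for $x\ge0$. Therefore
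\begin{equation}\label{eq:q}
\max\{2,\ 0.43/\lambda_t\}\le q(x)\le1/\lambda_t\qquad\text{whenever }0.49ht\le x\le ht.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Signals are orthogonal to noise vectors, so \eqref{eq:update} gives
\begin{equation}\label{eq:z}
z_{j,r,i}^{(s+1)}-z_{j,r,i}^{(s)}=h\sum_kjy_kg_k^{(s)}\sigma'(z_{j,r,k}^{(s)})K_{ik},\qquad
\big|\la\wb_{j,r}^{(s+1)}-\wb_{j,r}^{(s)},\bnu\ra\big|\le\frac{h\gamma}n\sum_kg_k^{(s)}.
\end{equation}
If (b) holds at time $s$, then $g_k^{(s)}\le3g_i^{(s)}$ for all $i,k$, and (c) at time $s$ follows from \eqref{eq:z} and (E1). We may thus assume (b) and (c) at all times $s<t$, and prove (a) and (b) at time $t$. For $t=0$ the assumption is empty.

Fix $i$. By (c), a positive $z_{y_i,r,i}^{(s)}$ increases, so (E3) gives $\alpha_i^{(s)}\ge0.49$ for $s\le t$. Also by (c), a positive $z_{-y_i,r,i}^{(s)}$ decreases, and a nonpositive one rises by at most $3\kappa h\le\kappa$. With (E2), this gives $z_{-y_i,r,i}^{(s)}\le\kappa$ for $s\le t$. We leave these small terms out of the margin and define
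\[
M_s=y_i\psi_s(\bmu_i)+\frac1m\sum_r\sigma(z_{y_i,r,i}^{(s)}).
\]
Then $M_s-\kappa\le y_if(\Wb^{(s)},\xb_i)\le M_s$, and so
\begin{equation}\label{eq:gM}
g_i^{(s)}(1+e^{M_s})=1+O(\kappa)\qquad(s\le t).
\end{equation}
By (c), a step at time $s<t$ changes $\sigma(z_{y_i,r,i}^{(s)})$ by $hg_i^{(s)}(\sigma'(z_{y_i,r,i}^{(s)})+O(\kappa))$, and changes $\psi_s(\bmu_i)$ by at most $6\gamma hg_i^{(s)}$. Since $\gamma\le\kappa$,
\[
M_{s+1}-M_s=hg_i^{(s)}\big(\alpha_i^{(s)}+O(\kappa)\big).
\]
This increment is $O(\kappa)$ because $h\le\kappa$. By \eqref{eq:gM}, the derivative of $M\mapsto M+e^M$ therefore equals $(1+O(\kappa))/g_i^{(s)}$ between $M_s$ and $M_{s+1}$. Hence the step changes $M_s+e^{M_s}$ by $h(\alpha_i^{(s)}+O(\kappa))$. As $M_0=O(\kappa)$ by (E2), summing gives
\[
M_t+e^{M_t}=1+x+O(\kappa/\lambda_t),\qquad\text{where }x=h\sum_{s<t}\alpha_i^{(s)}\in[0.49ht,\,ht].
\]
Since $q$ is $1$-Lipschitz, $1+e^{M_t}=q(x)+O(\kappa/\lambda_t)$. Together with \eqref{eq:gM} and \eqref{eq:q}, this proves (a) and shows that $g_i^{(t)}=(1+O(\kappa))/q(x)$. The hidden constants do not depend on $t$. Since $1/0.43<2.33$, (b) follows from \eqref{eq:q} when $\kappa_0$ is small.
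\end{proof}

\section{Signal Learning and Noise Memorization}\label{app:signal}

\subsection{Signal Learning}

Lemma~\ref{lem:loss}(b) and (E4) give, for small $\kappa_0$,
\begin{equation}\label{eq:A}
0.98\lambda_t\le\uA_t\le\oA_t\le\min\{2.35\lambda_t,\,0.52\}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
Write $c=\cos\theta$. We begin with the last claim, so let $c\le1/2$. By \eqref{eq:A}, we always have $c\oA_t\le1.175\lambda_t\le1.2\uA_t\le(1+0.4\tau)\uA_t$. When $ht<1$, we have $c\oA_t\le0.26<0.98/3\le\uA_t$. So every time is balanced.

Now let $c\in[0,1)$ be arbitrary. The upper bound $O(\gamma\Lambda_T)$ follows from (E2) by summing Lemma~\ref{lem:loss}(c) and using (b). For the lower bound, fix a filter $\wb_{j,r}$ and a signal $\bnu$ with $\oy(\bnu)=j$. Let $\bnu'$ be a signal of the other class with $\la\bnu,\bnu'\ra=c\|\bmu\|_2^2$. Put
\[
X_t=\frac4\gamma\la\wb_{j,r}^{(t)},\bnu\ra,\qquad Y_t=\frac4\gamma\la\wb_{j,r}^{(t)},\bnu'\ra,\qquad S_t=h\sum_{s<t}\uA_s\ge0.98\Lambda_t.
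\]
By (E2), $|X_0|,|Y_0|\le4\kappa$. At most one of $\pm\bnu$ and at most one of $\pm\bnu'$ activate the filter. So \eqref{eq:update} becomes
\begin{equation}\label{eq:planar}
\begin{aligned}
X_{t+1}&=X_t+h\,(B_t\sgn X_t-cB_t'\sgn Y_t),\\
Y_{t+1}&=Y_t+h\,(cB_t\sgn X_t-B_t'\sgn Y_t),
\end{aligned}
\qquad\text{for some }B_t,B_t'\in[\uA_t,\oA_t].
\end{equation}

\emph{The signal of the opposite class.} Let $t<T$. If $Y_tY_{t+1}\le0$, then $|Y_{t+1}|\le|Y_{t+1}-Y_t|\le2h\le4\kappa$. Otherwise balance gives $|Y_{t+1}|-|Y_t|\le h(c\oA_t-\uA_t)\le0.4\tau h\uA_t$. Hence
\begin{equation}\label{eq:Y}
|Y_t|\le0.4\tau S_t+4\kappa\qquad(t\le T).
\end{equation}

\emph{The signal of the filter's own class.} Suppose that $X_0,\dots,X_{t-1}>0$, where $1\le t\le T$. The terms with $B_s'$ cancel from $X_s-cY_s$, which increases by $h(1-c^2)B_s$ at each step $s<t$. Using $1-c^2=(1+c)\tau$ and \eqref{eq:Y}, we get
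\begin{equation}\label{eq:X}
X_t\ge(1+c)\tau S_t-c|Y_t|-c|Y_0|\ge\tau S_t-8\kappa.
\end{equation}
If $ht\ge1$, the right side is positive, since $S_t\ge0.39$ and $\kappa=\kappa_0\tau$. If $ht<1$, then \eqref{eq:planar} and balance give $X_t\ge X_{t-1}>0$. By induction, \eqref{eq:X} holds at $t=T$ whenever $X_0>0$.

By (E3), at least $0.49m$ filters of class $j$ have $X_0>0$. To each filter of class $-j$ we apply \eqref{eq:Y}, with the roles of $\bnu$ and $\bnu'$ exchanged. This yields
\[
\oy(\bnu)\psi_T(\bnu)\ge\frac\gamma4\Big[0.49(\tau S_T-8\kappa)-(0.4\tau S_T+4\kappa)\Big]\ge\frac{\gamma\tau}4(0.09S_T-8\kappa_0)\ge\frac{\tau\gamma\Lambda_T}{60}.\qedhere
\]
\end{proof}

\subsection{Noise Memorization}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
By \eqref{eq:update}, \eqref{eq:gram} and Lemma~\ref{lem:loss}(b), step $s$ moves $\sigma_p\Pi\wb_{j,r}$ by at most $2.33\sqrt2\,h\lambda_s\sqrt{n/d}$. Summing over $s<t$ gives the first bound.

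For the second, multiply the first estimate of Lemma~\ref{lem:loss}(c) by $jy_i/m$ and sum over the filters:
\[
y_i\la\ow^{(s+1)}-\ow^{(s)},\bxi_i\ra\ge hg_i^{(s)}(\alpha_i^{(s)}-6\kappa)\ge0.48h\lambda_s.
\]
By (E2), it follows that $y_i\la\ow^{(t)},\bxi_i\ra\ge0.48\Lambda_t-2\kappa\ge0.45\Lambda_t$. Summing over $i$ and using \eqref{eq:gram}, we obtain
\[
0.45n\Lambda_t\le\Big\la\Pi\ow^{(t)},\sum_iy_i\bxi_i\Big\ra\le\sigma_p\sqrt{2nd}\,\|\Pi\ow^{(t)}\|_2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $\oy=\oy(\bmu)$ be the clean label of the test sample, and put $P=\PP(\oy\psi(\bmu)+\oy\psi(\bxi)<0)$. The label flip is independent of $\xb$, so $(1-p)P\le R(\Wb)\le p+P$. Note that $\oy$ is a uniform sign, independent of $\bxi$.

For the upper bound, let $N_j=\frac1m\sum_r\sigma(\la\wb_{j,r},\bxi\ra)$. The event defining $P$ forces $N_{-\oy}>\Gamma_-$. Each $\la\wb_{j,r},\bxi\ra$ is a centered Gaussian with variance at most $D_+^2$. By convexity,
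\[
\EE\exp\Big(\frac{N_j^2}{4D_+^2}\Big)\le\frac1m\sum_r\EE\exp\Big(\frac{\la\wb_{j,r},\bxi\ra^2}{4D_+^2}\Big)\le\sqrt2.
\]
Markov's inequality now gives $P\le\sqrt2\exp(-\Gamma_-^2/(4D_+^2))$.

For the lower bound,
\[
P\ge\PP\big(\oy\psi(\bxi)<-\Gamma_+\big)=\frac12\PP\big(|\psi(\bxi)|>\Gamma_+\big)\ge\frac14\PP\big(|\la\ow,\bxi\ra|>2\Gamma_+\big)\ge\frac14\Big(1-\frac{2\Gamma_+}{D_-}\Big).
\]
The second inequality uses \eqref{eq:odd} and the fact that $\bxi$ and $-\bxi$ have the same law. The last holds because the Gaussian $\la\ow,\bxi\ra$ has density at most $1/(2D_-)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\cE$, and let $ht\ge1$. Since $\ell(z)\le e^{-z}$, the loss of sample $i$ is at most $g_i^{(t)}/(1-g_i^{(t)})$. By Lemma~\ref{lem:loss}(b), this is at most $5\lambda_t\le5/(ht)$, which proves part~1.

As $\cos\theta\le1/2$, Lemma~\ref{lem:signal} allows $\Gamma_-=\gamma\Lambda_t/120$ and $\Gamma_+=O(\gamma\Lambda_t)$. By (E2) and Condition~\ref{cond:main}, $\sigma_p\|\wb_{j,r}^{(0)}\|_2\le(2/C)\sqrt{n/d}$. So Lemma~\ref{lem:noise} allows $D_+=5\Lambda_t\sqrt{n/d}$ and $D_-=0.3\Lambda_t\sqrt{n/d}$. Since $\gamma^2d/n=n\|\bmu\|_2^4/(\sigma_p^4d)$,
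\[
\frac{\Gamma_-^2}{D_+^2}=\Omega\Big(\frac{n\|\bmu\|_2^4}{\sigma_p^4d}\Big),\qquad\frac{\Gamma_+^2}{D_-^2}=O\Big(\frac{n\|\bmu\|_2^4}{\sigma_p^4d}\Big).
\]
Apply Lemma~\ref{lem:test}. If $C_1$ is large, halving the exponent absorbs the factor $\sqrt2$, which proves part~2. If $C_3$ is small, then $\Gamma_+/D_-\le1/50$, which proves part~3.
\end{proof}

\section{Balance for Small Angles}\label{app:small}

Assume Condition~\ref{cond:small} and let $t\le T^*$. Then $\Lambda_t\le\iota$ and $\kappa\ge\kappa_0C\sqrt{\iota/n}$. We use the virtual sequence idea of \citet{meng}: compare $g_i^{(t)}$ with the value it would take if the activations never changed. Lemma~\ref{lem:loss}(a) supplies this value in closed form. Define
\[
\widetilde g_i^{(t)}=\frac1{q\big(ht\max\{\alpha_i^{(0)},0.49\}\big)},\qquad
\widetilde\rho_{j,r,i}^{(t)}=\one(y_i=j)\,\sigma'(z_{j,r,i}^{(0)})\,h\sum_{s<t}\widetilde g_i^{(s)}.
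\]
Both depend only on $\Wb^{(0)}$ and sample $i$. By \eqref{eq:q}, they lie in $[0,3\lambda_t]$ and $[0,3\iota]$ respectively. Put
\[
\zeta=\kappa\sigma_0\sigma_p\sqrt d/m=\kappa Qn/\sqrt d,
\]
and call sample $i$ \emph{exceptional} if $|z_{y_i,r,i}^{(0)}|\le\zeta$ for some $r$.

\begin{lemma}\label{lem:conc2}
With probability at least $1-2\delta$, the event $\cE$ occurs and the following hold for all $t\le T^*$, all $i,j,r$ and all $\bnu\in\cV$.
\begin{enumerate}[label=\textup{(E\arabic*)},start=5,nosep,leftmargin=*]
\item $\|\Pi\ow^{(0)}\|_2\ge\sigma_0\sqrt{d/m}$.
\item At most $2\kappa n$ samples are exceptional.
\item $\frac4n\sum_{k:\,\bmu_k=\bnu}\oy_ky_k\widetilde g_k^{(t)}=(1-2p)G_t+O(\kappa\lambda_t)$, where $G_t$ does not depend on $\bnu$.
\item $\sum_{k\ne i}\widetilde\rho_{j,r,k}^{(t)}K_{ik}=O(\iota^{3/2}\sqrt{n/d})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We make five estimates, each failing with probability at most $\delta/5$ after a union bound over its indices. Since $\ow^{(0)}\sim N(\mathbf0,2\sigma_0^2\Ib/m)$, Bernstein's inequality gives (E5). By \eqref{eq:dlarge}, it also gives $\|\Sigma_j-\Ib\|_F=O(m\sqrt{\iota/d})\le\kappa$ for $j=\pm1$, where $\Sigma_j$ is the Gram matrix of the $m$ vectors $\Pi\wb_{j,r}^{(0)}/(\sigma_0\sqrt d)$.

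For (E6) and (E7), condition on such a $\Wb^{(0)}$; the samples remain independent. Given $\bmu_k$ and $y_k=j$, the vector $(z_{j,r,k}^{(0)})_{r\in[m]}/(\sigma_0\sigma_p\sqrt d)$ has law $N(\mathbf0,\Sigma_j)$. Each coordinate has density at most $1/2$, so it lies in $[-\kappa/m,\kappa/m]$ with probability at most $\kappa/m$. A sample is thus exceptional with probability at most $\kappa$, and Hoeffding's inequality gives (E6).

Let $\beta_1,\dots,\beta_m\in[1-\kappa,1+\kappa]$ be the eigenvalues of $\Sigma_j$. The Kullback--Leibler divergence of $N(\mathbf0,\Sigma_j)$ from $N(\mathbf0,\Ib)$ is
\[
\frac12\sum_l(\beta_l-1-\log\beta_l)\le\frac12\sum_l(\beta_l-1)^2\le\frac{\kappa^2}2.
\]
Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ \citep[Lemma~2.5]{tsybakov}, shows that the law of $m\alpha_k^{(0)}$ given $(\bmu_k,y_k)$ is within total variation distance $\kappa$ of the binomial law with parameters $m$ and $1/2$. Hence $\EE[\widetilde g_k^{(t)}\mid\bmu_k,y_k]=G_t+O(\kappa\lambda_t)$, where $G_t$ is the expectation under the binomial law. Since $\EE[4\cdot\one(\bmu_k=\bnu)\oy_ky_k]=1-2p$, Hoeffding's inequality gives (E7).

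For (E8), condition instead on everything except $\bxi_i$. The sum is then a centered Gaussian with standard deviation $\|\sum_{k\ne i}\widetilde\rho_{j,r,k}^{(t)}\bxi_k\|_2/(\sigma_pd)$. By the Gaussian tail, all these sums are at most $O(\sqrt\iota)$ times their standard deviations. On $\cE$, the standard deviations are $O(\iota\sqrt{n/d})$ by \eqref{eq:gram}.
\end{proof}

\begin{lemma}\label{lem:balance}
On the event of Lemma~\ref{lem:conc2}, every time $t\le T^*$ is balanced.
\end{lemma}

\begin{proof}
We show by induction on $t\le T^*$ that
\begin{equation}\label{eq:frozen}
\sigma'(z_{y_i,r,i}^{(t)})=\sigma'(z_{y_i,r,i}^{(0)})\qquad\text{for all $r$ and all non-exceptional $i$.}
\end{equation}
Assume this at all earlier times. Then Lemma~\ref{lem:loss}(a) and (b) give
\begin{equation}\label{eq:virtual}
g_k^{(s)}=\widetilde g_k^{(s)}+O(\kappa\lambda_s)\qquad\text{for all $s\le t$ and all non-exceptional $k$.}
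\end{equation}
Fix $r$ and a non-exceptional $i$, and let $j=y_i$. A positive $z_{j,r,i}^{(0)}$ stays positive by Lemma~\ref{lem:loss}, so we may assume $z_{j,r,i}^{(0)}<-\zeta$. Put $\rho_k^{(t)}=h\sum_{s<t}g_k^{(s)}\sigma'(z_{j,r,k}^{(s)})$. The induction hypothesis gives $\rho_i^{(t)}=0$, so by \eqref{eq:z},
\begin{equation}\label{eq:drift}
z_{j,r,i}^{(t)}-z_{j,r,i}^{(0)}=\sum_{k\ne i}jy_k\rho_k^{(t)}K_{ik}.
\end{equation}
We bound $\Delta_k=|jy_k\rho_k^{(t)}-\widetilde\rho_{j,r,k}^{(t)}|$ in three cases.
\begin{itemize}[nosep,leftmargin=*]
\item If $k$ is exceptional, then $\Delta_k=O(\iota)$ by Lemma~\ref{lem:loss}(b).
\item If $k$ is not exceptional and $y_k=j$, then $\Delta_k=O(\kappa\iota)$ by \eqref{eq:virtual} and the induction hypothesis.
\item If $y_k=-j$, then $\Delta_k=\rho_k^{(t)}$. If this is nonzero, let $s<t$ be the last time with $z_{j,r,k}^{(s)}>0$. Summing Lemma~\ref{lem:loss}(c) gives $0<z_{j,r,k}^{(s)}\le\kappa-\rho_k^{(s)}+7\kappa\iota$. Hence $\Delta_k\le\rho_k^{(s)}+h=O(\kappa\iota)$.
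\end{itemize}
By (E6), $\sum_k\Delta_k=O(\kappa\iota n)$. By (E8), (E1) and $\kappa\ge n^{-1/2}$, the right side of \eqref{eq:drift} is therefore
\[
O\big(\iota^{3/2}\sqrt{n/d}\big)+O\big(\kappa\iota n\sqrt{\iota/d}\big)=O\big(\kappa\iota^{3/2}n/\sqrt d\big)=O(\zeta/C).
\]
So $z_{j,r,i}^{(t)}<0$, which proves \eqref{eq:frozen}.

Now \eqref{eq:virtual}, (E6) and (E7) give $A_{\bnu}^{(t)}=(1-2p)G_t+O(\kappa\lambda_t)$ for all $\bnu$. By \eqref{eq:A}, it follows that $\oA_t\le(1+O(\kappa))\uA_t\le(1+\tau)\uA_t$. Thus $\oA_t\cos\theta\le(1-\tau^2)\uA_t\le\uA_t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:small}}\label{app:second}

Work on the event of Lemma~\ref{lem:conc2}, and let $1/h\le t\le T^*$, so that $0.4\le\Lambda_t\le\iota$. Part~1 follows from Lemma~\ref{lem:loss}(b), as in Appendix~\ref{app:main}. By Lemmas~\ref{lem:balance} and~\ref{lem:signal}, we may take $\Gamma_-=\tau\gamma/150$ and $\Gamma_+=O(\gamma\iota)$.

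In this regime the initialization dominates the noise components. By Lemma~\ref{lem:noise}, each $\sigma_p\Pi\wb_{j,r}$ has moved by at most
\[
4\iota\sqrt{n/d}\le\tfrac14Qn\sqrt{m/d}=\tfrac14\sigma_p\sigma_0\sqrt{d/m},
\]
and so $\sigma_p\Pi\ow$ has moved by at most twice as much. By (E2) and (E5), we may take $D_+=3\sigma_p\sigma_0\sqrt d$ and $D_-=\frac12\sigma_p\sigma_0\sqrt{d/m}$. Then
\[
\frac{\Gamma_-^2}{D_+^2}=\Theta\Big(\frac{n^2\|\bmu\|_2^4\tau^2}{\sigma_p^6d^3\sigma_0^2}\Big)=\Theta\Big(\frac{\|\bmu\|_2^4\tau^2}{Q^2m^2\sigma_p^4d}\Big),\qquad
\frac{\Gamma_+^2}{D_-^2}=O\Big(\frac{\iota^2\|\bmu\|_2^4}{Q^2m\sigma_p^4d}\Big).
\]
Lemma~\ref{lem:test} gives part~2 when $C_1$ is large and part~3 when $C_3$ is small. \qed

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2020)]{bartlett}
P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler.
Benign overfitting in linear regression.
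\emph{Proceedings of the National Academy of Sciences}, 117(48):30063--30070, 2020.

\bibitem[Cao et~al.(2022)]{cao}
Y.~Cao, Z.~Chen, M.~Belkin and Q.~Gu.
Benign overfitting in two-layer convolutional neural networks.
\emph{NeurIPS}, 2022. arXiv:2202.06526.

\bibitem[Chatterji and Long(2021)]{chatterji}
N.~S. Chatterji and P.~M. Long.
Finite-sample analysis of interpolating linear classifiers in the overparameterized regime.
\emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Frei et~al.(2022)]{frei}
S.~Frei, N.~S. Chatterji and P.~L. Bartlett.
Benign overfitting without linearity: Neural network classifiers trained by gradient descent for noisy linear data.
\emph{COLT}, 2022. arXiv:2202.05928.

\bibitem[Karhadkar et~al.(2024)]{karhadkar}
K.~Karhadkar, E.~George, M.~Murray, G.~Mont\'ufar and D.~Needell.
Benign overfitting in leaky ReLU networks with moderate input dimension.
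arXiv:2403.06903, 2024.

\bibitem[Kou et~al.(2023a)]{kou}
Y.~Kou, Z.~Chen, Y.~Chen and Q.~Gu.
Benign overfitting in two-layer ReLU convolutional neural networks.
\emph{ICML}, PMLR 202:17615--17659, 2023.

\bibitem[Kou et~al.(2023b)]{kouimplicit}
Y.~Kou, Z.~Chen and Q.~Gu.
Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data.
\emph{NeurIPS}, 2023. arXiv:2310.18935.

\bibitem[Meng et~al.(2024)]{meng}
X.~Meng, D.~Zou and Y.~Cao.
Benign overfitting in two-layer ReLU convolutional neural networks for XOR data.
\emph{ICML}, PMLR 235:35404--35469, 2024. Our comparisons refer to arXiv:2310.01975, October 2023.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

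\bibitem[Xiang and Chakraborty(2026)]{xiang}
W.~Xiang and S.~Chakraborty.
Alignment and convergence analyses of gradient flow in two-layer convolutional neural networks.
arXiv:2612.02304, 2026.

\bibitem[Xu and Gu(2023)]{xugu}
X.~Xu and Y.~Gu.
Benign overfitting of non-smooth neural networks beyond lazy training.
\emph{AISTATS}, PMLR 206:11094--11117, 2023.

\bibitem[Xu et~al.(2024)]{xuxor}
Z.~Xu, Y.~Wang, S.~Frei, G.~Vardi and W.~Hu.
Benign overfitting and grokking in ReLU networks for XOR cluster data.
\emph{ICLR}, 2024.

\end{thebibliography}

\end{document}
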